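\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\K}{\mathcal{K}}
\newcommand{\jb}[1]{\langle #1\rangle}

\title{A sharp regularity threshold for the forwarding stabilization of a coupled quasilinear transport equation-ODE}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the forwarding feedback of Marx, Brivadis and Astolfi for a transport equation driven by a scalar ODE, when the velocity $\lambda(w)$ depends on the state and $\lambda'(0)\neq0$. For every cone-bounded input nonlinearity, the gradient blows up for some smooth data that are arbitrarily small in $C^{2,\alpha}$, $\alpha<1$, and in $H^s$, $s<7/2$. The obstruction is a lower bound on the energy of any input that keeps the solution small and classical. The threshold is sharp: if the nonlinearity is $C^{1,1}$ near zero with positive slope at zero, then compatible data that are small in $C^{2,1}$ give global solutions of size $O(t^{-3/2})$. Neither condition on the nonlinearity can be removed, even for data that are small in $C^\infty$.
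\end{abstract}

\section{Introduction}

Forwarding is a Lyapunov method for cascades in which a stable subsystem drives a marginally stable one \cite{MP}. Marx, Brivadis and Astolfi \cite{MBA} applied it to a conservative transport equation with constant velocity, driven at the boundary by a scalar ODE. Their explicit feedback is globally stabilizing in $L^2$ for every cone-bounded input nonlinearity, and it keeps the $H^1$ norm bounded. The design has been extended to abstract dissipative systems \cite{MBA2} and to semilinear cascades \cite{VBP}, and polynomial decay rates are known for contraction semigroups with weak nonlinear damping \cite{PS}. Forwarding has also been applied to a nonlinear sedimentation model, with guarantees for the linearized loop \cite{AABV}. In models of traffic, channels or sedimentation, the velocity depends on the transported quantity. We ask how much of \cite{MBA} survives this dependence.

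For quasilinear hyperbolic equations, one expects a good linear design to remain locally valid in $C^1$ or $H^2$. This is so for dissipative boundary conditions \cite{BC}, backstepping \cite{CVKB} and PI control \cite{CH}. These results rest on exponential stability, whereas the loop of \cite{MBA} damps high frequencies weakly. Heuristically, a ripple of amplitude $A$ and width $h$ is damped in time $h^{-2}$ and steepens in time $h/A$, so the two effects balance at $A=h^3$. Weak dissipation of this kind is said to be of regularity-loss type, and it is usually handled by asking for smallness of many derivatives \cite{HK}. In the other direction, there are many breaking criteria for nonlocal perturbations of the Burgers equation, see \cite{BNR} and its references. We know of no matching stability and breaking results for a quasilinear forwarding loop.

We prove that, when $\lambda'(0)\neq0$, three bounded derivatives are necessary. They are also sufficient for small compatible data, provided the input nonlinearity is $C^{1,1}$ near zero with positive slope at zero. Necessity comes from a lower bound that does not depend on the feedback law. Sufficiency is an endpoint result: the available bound on the slope is $O(1/t)$, which is not integrable, and we compensate by a sign in the equation for the third derivative. Finally, we construct a strictly increasing nonlinearity, of class $C^{1,\alpha}$ for all $\alpha<1$, for which no amount of smoothness of the data helps.

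Three ideas are borrowed. The $L^2$ functional is that of \cite{MBA}. Following the slope along characteristics goes back to Lax \cite{Lax}. Our sign argument is analogous to the use of the quantity $1-3u_{xx}$ for the reduced Ostrovsky equation \cite{GP}.

\medskip\noindent\textbf{Notation:}
We set $r_-=\max(-r,0)$ and $\jb t=1+|t|$. Unless otherwise indicated, norms are taken in $x\in(0,1)$, and $\jb{\cdot,\cdot}$ is the inner product of $L^2(0,1)$. We identify $C^{2,1}$ with $W^{3,\infty}$. We write $f\lesssim g$ or $f=O(g)$ if $|f|\leq Cg$, and $f\asymp g$ if $f\lesssim g\lesssim f$. The positive constants $c,C$ depend only on the system and on fixed cutoff functions.

\section{Main Results}

\subsection{Problem Statement}

Consider
\begin{equation}\label{plant}
\left\{\begin{array}{l}
\dot z=-az+\sigma(u),\\
w_t+\lambda(w)w_x=0,\qquad x\in[0,1],\\
w(t,0)=w(t,1)+\gamma z(t),\\
z(0)=z_0,\quad w(0,\cdot)=w_0,
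\end{array}\right.
\end{equation}
where $a>0$ and $\gamma\neq0$. Throughout the paper, $\lambda:\R\to(0,\infty)$ is smooth and $\lambda'(0)\neq0$. The function $\sigma$ is \emph{cone-bounded}: it is nondecreasing, globally Lipschitz, and vanishes exactly at $0$. The feedback of \cite{MBA}, designed for the velocity $\lambda(0)$, is
\begin{equation}\label{feedback}
u=\mu\jb{w-Mz,M},\qquad
M(x)=\frac{\gamma e^{ax/\lambda(0)}}{1-e^{a/\lambda(0)}},\qquad\mu>0.
\end{equation}

Solutions are classical, that is, $z$ and $w$ are $C^1$. A datum with $w_0\in C^j$ is \emph{compatible of order $j$} if the boundary condition and its first $j$ time derivatives, computed from the equations, hold at $t=0$. For $j=2$, this makes sense if $\sigma$ is differentiable at $u(0)$ or if $\dot u(0)=0$. Compatibility implies $|z_0|\lesssim\|w_0\|_\infty$.

\begin{definition}[Breaking]
A solution \emph{breaks} if its maximal existence time $T_*$ is finite and, on $[0,T_*)\times[0,1]$, $w$ is bounded while $w_x$ is not.
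\end{definition}

\subsection{Lower Bounds and Stability Analysis}

We measure the compression in a profile by
$$
J(w_0)=\int_0^1\big((\lambda\circ w_0)'(x)\big)_-^3\,dx.
$$
The first result applies to arbitrary inputs.

\begin{theorem}[Cost of avoiding breaking]\label{thm-cost}
There exist $d,C>0$, depending only on $a,\gamma,\lambda$, with the following property. If $u$ is continuous and \eqref{plant} has a solution on $[0,\infty)$ with $\|w_0\|_{C^1}\leq d$ and $|w|\leq d$, then
$$
J(w_0)\leq C\Big(z_0^2+\int_0^\infty\sigma(u(t))^2\,dt\Big).
$$
\end{theorem}

Set $E=|z_0|+\|w_0\|_{L^2}$. At constant velocity, the Lyapunov inequality of \cite{MBA} gives $\int_0^\infty\sigma(u)^2\lesssim E^2$. This suggests comparing $J(w_0)$ with $E^2$.

\begin{theorem}[Breaking below three derivatives]\label{thm-break}
For every cone-bounded $\sigma$ and every $\mu>0$, the closed loop \eqref{plant}--\eqref{feedback} has the following properties.
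\begin{enumerate}
\item There exist $\eps_0,C_0>0$ such that, if the datum is compatible of order one, $\|w_0\|_{C^1}\leq\eps_0$ and $J(w_0)>C_0E^2$, then the solution breaks and $T_*\leq C_0E^{-2/3}$.
\item There is a sequence of smooth data, compatible of order two, whose solutions all break, and which tends to zero in $C^{2,\alpha}$ for all $\alpha<1$ and in $H^s$ for all $s<7/2$. Along this sequence, $J(w_0)/E^2\to\infty$.
\end{enumerate}
\end{theorem}

In particular, the design is not locally valid in $C^1$, $H^2$ or $H^3$. By Theorem~\ref{thm-cost}, the same sequence defeats every controller required to keep $|w|\leq d$ with an effort $\int_0^\infty\sigma(u)^2\lesssim E^2$. The next result shows that \eqref{feedback} reaches the threshold.

\begin{theorem}[Stability with three derivatives]\label{thm-stab}
Assume that $\sigma$ is $C^{1,1}$ near $0$ and $\sigma'(0)>0$. There exist $\eps_0,C>0$ such that every datum compatible of order two with $\|w_0\|_{W^{3,\infty}}\leq\eps_0$ generates a global solution of \eqref{plant}--\eqref{feedback}, and
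$$
|z(t)|+\|w(t)\|_{W^{j,\infty}}\leq C(1+t)^{-(3-j)/2}\|w_0\|_{W^{3,\infty}},\qquad t\geq0,\quad j=0,1,2,3.
$$
\end{theorem}

This covers the standard saturation and $\arctan$. By the Sobolev embedding, it applies to small compatible data in $H^s$ for $s>7/2$. Both assumptions on $\sigma$ are needed.

\begin{theorem}[Cone-boundedness is not enough]\label{thm-sigma}
In each of the following cases, there is a sequence of smooth data, compatible of order two and tending to zero in $C^\infty$, for which the solutions of \eqref{plant}--\eqref{feedback} all break:
\begin{enumerate}
\item for every cone-bounded $\sigma$ with $\sigma(s)=O(s^2)$ as $s\to0$;
\item for some cone-bounded $\sigma$ that is $C^{1,\alpha}$ for all $\alpha<1$ and satisfies $\inf\sigma'>0$.
\end{enumerate}
\end{theorem}

\section{Proofs of Theorems}

\subsection{Preliminaries}

Put $c_*=-\lambda'(0)/\lambda(0)$. Replace $t,w,z$ by $\lambda(0)t,\ c_*w,\ c_*\gamma z$, and $a$ by $a/\lambda(0)$. Replace $\sigma$ by the cone-bounded function $s\mapsto c_*\gamma\,\sigma(\mu\gamma s/c_*)/\lambda(0)$. We may then assume
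$$
\lambda(0)=\gamma=\mu=1,\qquad\lambda'(0)=-1.
$$
Define
$$
\tau=1/\lambda,\qquad\kappa=\tau'/\tau,\qquad q(w)=\int_0^w(\lambda(s)-1)\,ds,\qquad b=\|M\|_{L^2}^2.
$$
Fix $d\in(0,1/2]$ such that $\lambda,\tau,\tau',\kappa$ take values in $[3/4,4/3]$ on $[-d,d]$. Since $\lambda(w)_x=\kappa(w)w_t$,
\begin{equation}\label{Jwt}
J(w_0)\asymp\int_0^1(w_t(0,x))_-^3\,dx\qquad\text{if }|w_0|\leq d.
\end{equation}

Let $y(t)=w(t,0)$. We have $M'=aM$, $M(0)-M(1)=1$ and $M(1)+ab=-1/2$. Differentiating \eqref{feedback} and integrating by parts therefore gives
\begin{equation}\label{udot}
\dot u-au+b\dot z=y-\tfrac12z+N,\qquad
N=M(0)q(y)-M(1)q(y-z)+a\jb{q(w),M}.
\end{equation}

When $w_0$ is small in $C^1$, set $\tau_0=\tau(w_0(1))$ and extend $y$ to $[-\tau_0,0]$ by $y(-x\tau(w_0(x)))=w_0(x)$. Compatibility of order $j$ means that $y$ is $C^j$ across $0$. The characteristics are straight lines, so
\begin{equation}\label{char}
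w\big(s+x\tau(y(s)),x\big)=y(s),\qquad
(y-z)\circ\theta=y,\quad\text{where }\theta(s)=s+\tau(y(s)).
\end{equation}

\begin{lemma}[Local theory]\label{lem-local}
A datum compatible of order one generates a unique maximal solution of \eqref{plant}--\eqref{feedback}, which continues as long as $\|w\|_{C^1}$ stays bounded. If $\|w_0\|_{C^1}$ is small, then $T_*>1$ and $\|w(t)\|_{C^j}\lesssim\|w_0\|_{C^j}$ for $t\leq1$ and $j=0,1$. Here the constants depend on $\sigma$ only through its Lipschitz constant. If $\sigma$ is $C^{1,1}$ near $0$ and the datum is small in $W^{3,\infty}$ and compatible of order two, the same bound holds in $W^{3,\infty}$, and compatibility persists.
\end{lemma}

\begin{proof}
This is the usual construction by characteristics \cite{LY}. On a short interval, whose length depends only on the $C^1$ norm, $w(\cdot,1)$ is determined by $w_0$. A Lipschitz function $z$ then determines $y=w(\cdot,1)+z$, hence $w$ and $u$. On bounded sets of Lipschitz functions, the map $z\mapsto u$ is causal and Lipschitz for the supremum norm. Picard iteration solves $\dot z=-az+\sigma(u)$. Compatibility makes $w$ of class $C^1$, and Gronwall's lemma gives the $C^0$ and $C^1$ bounds.

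If $\sigma$ is $C^{1,1}$ near $0$, then \eqref{udot} bounds $\ddot u$, hence $\dddot z$, by the $C^1$ norm of $w$. The last assertion follows by differentiating \eqref{char}.
\end{proof}

\subsection{Proof of Theorem \ref{thm-cost}}

We compare two solutions, as this will be needed for Theorem~\ref{thm-sigma}. We write $Z=z-\bar z$, $V=w-\bar w$ and $U=u-\bar u$.

\begin{lemma}\label{lem-cubic}
Let $(z,w)$ and $(\bar z,\bar w)$ solve \eqref{plant} on $[0,T]$, with arbitrary inputs and with $|w|,|\bar w|\leq d$. Assume that $\bar w$ is $C^2$, $\|\bar w(t)\|_{C^1}\leq1$, $\int_0^T\|\bar w\|_{C^1}\,dt\leq1$ and $|V_t(0,\cdot)|\leq1$. Then
$$
\int_0^1(V_t(0,x))_-^3\,dx\lesssim T^{-3}+\int_0^T\big(\dot Z^2+\|\bar w\|_{C^2}^2\|V\|_{L^2}^2\big)\,dt.
$$
\end{lemma}

\begin{proof}
Let $X(t,\xi)$ be the characteristic of $w$ issued from $\xi\in(0,1)$, restarted at $x=0$ at each time $t_n(\xi)$ when it reaches $x=1$. These times are at least $3/4$ apart. Put $\rho=X_\xi/\lambda(w)$. This function is positive and continuous across $t_n$, where it equals $-t_n'(\xi)$.

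Between crossings, $\dot\rho=\kappa(w)w_t\rho$, and $\rho w_t=-\partial_\xi[w(t,X)]$ is constant. Also, $\bar w_{tt}+\lambda(\bar w)\bar w_{tx}=-\kappa(\bar w)\bar w_t^2$. Hence $D=\rho V_t$ satisfies, along $X$,
$$
\dot\rho=\kappa(w)\bar w_t\rho+\kappa(w)D,\qquad
\dot D=-\kappa(w)\bar w_tD+\rho F,
$$
where
$$
F=(\kappa(\bar w)-\kappa(w))\bar w_t^2-(\lambda(w)-\lambda(\bar w))\bar w_{tx}=O(\|\bar w\|_{C^2}|V|).
$$
At $t_n$, $D$ jumps by $\rho\dot Z$, and we take it right-continuous. The factor $I(t)=\exp\int_0^t\kappa(w)\bar w_t$ satisfies $I\asymp1$.

Suppose $D(0)=-p<0$, so that $p\lesssim1$. As long as $ID<-p/2$, the derivative of $\rho/I$ is at most $-cp$. Since $\rho>0$, this cannot last for a time $C/p$. Thus either $p\lesssim1/T$, or there is a first time $t_*\leq\min(T,C/p)$ at which $ID\geq-p/2$.

In the second case, $\rho\lesssim1$ on $[0,t_*]$, and the Cauchy--Schwarz inequality gives
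$$
p\lesssim\int_0^{t_*}\rho|F|\,dt+\sum_{t_n\leq t_*}(\rho|\dot Z|)(t_n)
\lesssim p^{-1/2}\Big(\int_0^T\rho F^2dt+\sum_{t_n\leq T}(\rho\dot Z^2)(t_n)\Big)^{1/2}.
$$
In both cases,
$$
p^3\lesssim T^{-3}+\int_0^T\rho F^2dt+\sum_{t_n\leq T}(\rho\dot Z^2)(t_n).
$$
Integrate in $\xi$. Distinct characteristics do not meet, so the changes of variables $x=X(t,\xi)$ and $t=t_n(\xi)$ give the result.
\end{proof}

Take $(\bar z,\bar w)=0$, let $T\to\infty$, and use \eqref{Jwt}. Squaring $\dot z+az=\sigma(u)$ and integrating gives $\int_0^\infty\dot z^2\leq az_0^2+\int_0^\infty\sigma(u)^2$. This proves Theorem~\ref{thm-cost}.\qed

\subsection{Proof of Theorem \ref{thm-break}}

The Lyapunov inequality of \cite{MBA} now contains error terms. We control them for long enough to apply Lemma~\ref{lem-cubic}.

\begin{proposition}\label{prop-break}
Given $m>0$, there exist $\eta,E_0,C_0>0$ with the following property. Let $0<E\leq E_0$ and $T=\eta E^{-2/3}$. Let $(\bar z,\bar w)$ solve the closed loop on $[0,T]$ with an $m$-Lipschitz cone-bounded nonlinearity $\bar\sigma$. Assume that $\bar w$ is $C^2$ and that, for some $B\geq0$,
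\begin{equation}\label{background}
|\bar z|+\|\bar w\|_{C^1}+\|\bar w\|_{C^2}^2\leq B\jb t^{-1},\qquad B\log(1/E)\leq\eta.
\end{equation}
Let $(z,w)$ be a maximal solution of the closed loop with a cone-bounded $\sigma$. Assume that $|\sigma-\bar\sigma|\leq E^2$ within distance $\sqrt E$ of the range of $\bar u$. If
$$
\|w(0)\|_{C^1}\leq d,\qquad|Z(0)|+\|V(0)\|_{L^2}\leq E,\qquad\int_0^1(V_t(0,x))_-^3\,dx>C_0E^2,
$$
then $(z,w)$ breaks and $T_*\leq T$.
\end{proposition}

\begin{proof}
We choose $\eta$ small, and then $E_0$ small, so that in particular $T\geq1$. Set
$$
\mathcal V=aZ^2+m\|V-MZ\|_{L^2}^2\asymp Z^2+\|V\|_{L^2}^2,
$$
and fix a constant $C_1$ with $\mathcal V(0)\leq C_1E^2$. Consider an interval $[0,T']\subset[0,T]$ on which the solution exists, $|w|\leq d$ and $\mathcal V\leq2C_1E^2$.

\smallskip\noindent\textbf{Step 1: Amplitude and trace.}
By interpolation, $\|V(0)\|_\infty\lesssim E^{2/3}$. Along the characteristics of $w$, $V$ has derivative $O(B\jb t^{-1}|V|)$ and jumps $Z=O(E)$. Hence
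\begin{equation}\label{sup}
\|V(t)\|_\infty\lesssim E^{2/3}+TE\lesssim E^{1/3}.
\end{equation}
In particular, $|w|\leq d/2$.

Put $Q=q(w)-q(\bar w)$ and $\Gamma=\int_0^Vs\,q'(\bar w+s)\,ds$, so that $|\Gamma|\leq V^2/6$. Then
\begin{equation}\label{flux}
V_t+V_x+Q_x=0,\qquad Q_xV=\Gamma_x+O(B\jb t^{-1}V^2).
\end{equation}
Multiplying the first equation by $xV$ and integrating, we find that the integral of $V(t,1)^2$ over any subinterval of $[0,T']$ of length at most one is $O(E^2)$.

\smallskip\noindent\textbf{Step 2: Energy.}
Write $\dot Z+aZ=S+e$, where $S=\bar\sigma(u)-\bar\sigma(\bar u)$. Then $mSU\geq S^2$, and $|e|\leq E^2$ because $U=O(E)$. The function $V-MZ$ takes equal values at $0$ and $1$, and
$$
(\partial_t+\partial_x)(V-MZ)=-M(S+e)-Q_x.
$$
Therefore
$$
\dot{\mathcal V}\leq-a^2Z^2-S^2-2m\jb{Q_x,V-MZ}+CE^3.
$$
Let $V_b=|V(t,0)|+|V(t,1)|$. The boundary values of $\bar w$ differ by $\bar z$, and those of $V$ differ by $Z$. Thus
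\begin{align*}
|\Gamma(t,0)-\Gamma(t,1)|&\lesssim|\bar z|V_b^2+|Z|V_b(V_b+B\jb t^{-1}),\\
|\jb{Q_x,M}|&\lesssim(\|V\|_\infty+B\jb t^{-1})(V_b+\|V\|_{L^2}),
\end{align*}
where the second line follows by integration by parts. With \eqref{sup}, \eqref{flux} and Young's inequality, we obtain
$$
\dot{\mathcal V}+c(Z^2+S^2)\leq C(B\jb t^{-1}+E^{2/3})(E^2+V(t,1)^2)+CE^3.
$$
Summing over unit time intervals and using Step 1 gives
\begin{equation}\label{energy}
\mathcal V(T')+c\int_0^{T'}(Z^2+S^2)\,dt\leq(C_1+C\eta)E^2.
\end{equation}

\smallskip\noindent\textbf{Step 3: Breaking.}
For small $\eta$, both bounds assumed on $[0,T']$ have been strictly improved. They therefore hold up to time $\min(T,T_*)$. If $T_*>T$, then Lemma~\ref{lem-cubic}, \eqref{background} and \eqref{energy} give $\int_0^1(V_t(0,x))_-^3\,dx\leq C\eta^{-3}E^2$. This is a contradiction for $C_0=C\eta^{-3}$. So $T_*\leq T$, and $w_x$ is unbounded by Lemma~\ref{lem-local}.
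\end{proof}

Item 1 of Theorem~\ref{thm-break} is the case $(\bar z,\bar w)=0$, $\bar\sigma=\sigma$, $B=0$.

For item 2, fix $\varphi\in C_c^\infty(-1,1)$ with $\|\varphi\|_\infty=1$, and a nonzero, nonnegative $\chi\in C_c^\infty(0,1/3)$. For small $A,h>0$, set
\begin{equation}\label{data}
z_0=0,\qquad w_0(x)=A\varphi\Big(\frac{x-1/2}{h}\Big)+c_1\chi(x)+c_2.
\end{equation}
Since $w_0=c_2$ near both endpoints, this datum is compatible of order two as soon as $u(0)=\dot u(0)=0$. By \eqref{udot}, these conditions read
$$
\jb{w_0,M}=0,\qquad c_2+q(c_2)+a\jb{q(w_0),M}=0.
$$
As $\jb{\chi,M}\neq0$ and $q(0)=q'(0)=0$, the contraction principle gives a solution with $|c_1|+|c_2|\lesssim Ah$. Then
$$
J(w_0)\geq cA^3h^{-2},\qquad E^2\lesssim A^2h.
$$
Take $A=h^3\log(1/h)$ and let $h\to0$. Then $J(w_0)/E^2\to\infty$, while $\|w_0\|_{C^{2,\alpha}}\lesssim Ah^{-2-\alpha}\to0$ for $\alpha<1$, and $\|w_0\|_{H^s}\lesssim Ah^{1/2-s}\to0$ for $0\leq s<7/2$.\qed

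\subsection{Proof of Theorem \ref{thm-stab}}

Let $k=\sigma'(0)$. On the whole time axis, with $\partial=d/dt$, define
$$
P=a^2+\tfrac k2-kb\,\partial-\partial^2,\qquad\K=1-kP^{-1}.
$$
The symbol of $P$ does not vanish. The kernel of $P^{-1}$ and its first derivative are $O(e^{-c|t|})$. For a convolution operator whose kernel is a measure $\nu$, let $\|\cdot\|_*$ denote $\int\jb t^3\,d|\nu|(t)$. Such an operator preserves bounds by $\jb t^{-\beta}$, $0\leq\beta\leq3$, up to the factor $\|\cdot\|_*$.

\begin{lemma}\label{lem-kernel}
For all $n\geq1$, $\|\K^n\|_*\lesssim1$ and $\|(1+\partial^4)^{-1}\K^n\|_*\lesssim n^{-2}$.
\end{lemma}

\begin{proof}
The symbol $r(\omega)=1-k/P(i\omega)$ satisfies
$$
|r|^2=1-\frac{2k(a^2+\omega^2)}{|P(i\omega)|^2}\leq1-c\jb\omega^{-2},\qquad
|\partial_\omega^j(r-1)|\lesssim\jb\omega^{-2-j}\quad(0\leq j\leq5).
$$
With $X=n\jb\omega^{-2}$, it follows that
$$
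|r^n|\leq e^{-cX},\qquad|r^n-1|\lesssim X,\qquad
|\partial_\omega^jr^n|\lesssim\jb\omega^{-j}Xe^{-cX}\quad(1\leq j\leq5).
$$
Let $(\psi_l)_{l\geq0}$ be a standard dyadic partition of unity, with $\jb\omega\asymp2^l$ on the support of $\psi_l$. Suppose a symbol has this support and its derivatives of order $j\leq5$ are bounded by $A2^{-lj}$. Its kernel is then $O(A2^l\jb{2^lt}^{-5})$, so its norm $\|\cdot\|_*$ is $O(A)$.

For $4^l\leq n$, apply this to $r^n\psi_l$, with $A\lesssim e^{-cn4^{-l}}$. For $4^l>n$, apply it to $(r^n-1)\psi_l$, with $A\lesssim n4^{-l}$. The sum of these bounds is $O(1)$. The remaining symbol $\sum_{4^l>n}\psi_l$ is one minus a dilated cutoff, and also has bounded norm.

For the second estimate, apply the same bound to $r^n\psi_l/(1+\omega^4)$ for all $l$, and use $\sum_l16^{-l}e^{-cn4^{-l}}\lesssim n^{-2}$.
\end{proof}

Let $\eps=\|w_0\|_{W^{3,\infty}}$. For a solution on $[0,T]$, $T\geq2$, set
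$$
\delta=\delta(T)=\sup_{-\tau_0\leq t\leq T}\jb t^{3/2}|y(t)|+\|y'''\|_{L^\infty(-\tau_0,T)}.
$$
We shall find $\delta_0,C_1>0$, independent of $T$, such that for small $\eps$,
\begin{equation}\label{claim}
\delta\leq\delta_0\quad\Longrightarrow\quad\delta\leq C_1\eps.
\end{equation}
Assume from now on that $\delta$ is small. Relations involving third derivatives hold almost everywhere.

\smallskip\noindent\textbf{Step 1: A recursion for $y'''$.}
Interpolation on intervals of length comparable to $\jb t^{-1/2}$, together with \eqref{char}, gives
\begin{equation}\label{interp}
|y^{(j)}(t)|\lesssim\delta\jb t^{-(3-j)/2},\qquad
\|w(t)\|_{W^{j,\infty}}\lesssim\delta\jb t^{-(3-j)/2},\qquad0\leq j\leq3.
\end{equation}
By \eqref{plant}, \eqref{feedback} and \eqref{udot}, the functions $z,u,\dot z,\dot u,\ddot z$ are $O(\delta\jb t^{-3/2})$. Moreover, $\dot N=O(\delta^2\jb t^{-5/2})$ and $\ddot u=O(\delta\jb t^{-1})$. Since $\dddot z=-a\ddot z+\sigma'(u)\ddot u+O(\dot u^2)$, differentiating \eqref{udot} yields
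$$
\dddot z=ky'+f+O(\delta^2\jb t^{-5/2}),\qquad
f=-a\ddot z+k(a\dot u-b\ddot z-\tfrac12\dot z).
$$
Next, $\theta'=1+\tau'(y)y'$, and differentiating \eqref{char} gives
$$
(y-z)'\circ\theta=\frac{y'}{\theta'},\qquad
(y-z)''\circ\theta=\frac{y''-\tau''(y)(y')^3}{(\theta')^3},
$$
$$
(y-z)'''\circ\theta=\frac{y'''}{(\theta')^4}-\frac{3\tau'(y)(y'')^2}{(\theta')^5}+O(\delta^2\jb t^{-2}).
$$
As $\tau'(0)=1$, we also have $y'/\theta'=\frac14(1-(\theta')^{-4})+O(\delta^2\jb t^{-2})$. Combining these identities, we obtain
\begin{equation}\label{rec}
\begin{aligned}
y'''\circ\theta&=(\theta')^{-4}y'''+H+O(\delta^2\jb t^{-2}),\\
H&=\tfrac k4\big(1-(\theta')^{-4}\big)-3\tau'(y)(\theta')^{-5}(y'')^2+g,
\end{aligned}
\end{equation}
where $g=(f+k\dot z)\circ\theta$. The bounds above give
\begin{equation}\label{Hbounds}
|g|\lesssim\delta\jb t^{-3/2},\qquad|g'|\lesssim\delta\jb t^{-1},\qquad|\theta''|+|H'|\lesssim\delta\jb t^{-1/2}.
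\end{equation}

\smallskip\noindent\textbf{Step 2: The characteristics do not focus.}
For $t_0\in[-\tau_0,\theta(0)]$, let $t_n=\theta^n(t_0)$ be its iterates, as long as $t_n\leq T$. Let $\rho_n=(\theta^n)'(t_0)$. Then $\jb{t_n}\asymp n+1$ and $|\log\theta'(t_n)|\lesssim\delta/(n+1)$. For small $\delta$, therefore,
\begin{equation}\label{distortion}
(\rho_n/\rho_j)^{\pm1}\lesssim\Big(\frac{n+1}{j+1}\Big)^{1/20},\qquad0\leq j\leq n.
\end{equation}
This still allows $\rho_n\to0$. To exclude it, we use the sign of the term containing $(y'')^2$ in \eqref{rec}:
$$
\rho_{j+1}^4\big(\tfrac k4-y'''(t_{j+1})\big)\geq
\rho_j^4\big(\tfrac k4-y'''(t_j)\big)-C\delta\rho_{j+1}^4(j+1)^{-3/2}.
$$
The errors are summable by \eqref{distortion}. Hence $\rho_n^4(k/4+\delta)\geq k/4-C\delta$, and
\begin{equation}\label{nofocus}
\rho_n\geq1/2.
\end{equation}

\smallskip\noindent\textbf{Step 3: Oscillation of $y'''$.}
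We claim that, for $-\tau_0\leq t<t'\leq T$,
\begin{equation}\label{osc}
|y'''(t)-y'''(t')|\lesssim\eps+\delta^2+\delta\jb t^{1/2}|t-t'|.
\end{equation}
This is immediate if $t'-t>3/4$. Otherwise, write $t=t_n$ and $t'=t_n'$, with $-\tau_0\leq t_0<0$ and $t_0<t_0'\leq\theta(t_0)$. Put $\Delta_j=|y'''(t_j)-y'''(t_j')|$. Lemma~\ref{lem-local} gives $\Delta_0\lesssim\eps$. By \eqref{rec} and \eqref{Hbounds},
$$
\Delta_{j+1}\leq(\rho_j/\rho_{j+1})^4\Delta_j+C\delta(j+1)^{-1/2}|t_j-t_j'|+C\delta^2(j+1)^{-2}.
$$
By \eqref{distortion} and the mean value theorem, $|t_j-t_j'|\lesssim(\frac{n+1}{j+1})^{1/20}|t-t'|$.

When the recursion is solved, the terms of index $j$ are multiplied by $(\rho_{j+1}/\rho_n)^4$. For the terms linear in $\delta$, we bound this factor by \eqref{distortion}. For the quadratic terms, we bound it by $C(j+1)^{1/5}$, using \eqref{nofocus} as well. Since \eqref{nofocus} also gives $\rho_n^{-4}\Delta_0\lesssim\eps$,
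$$
\Delta_n\lesssim\eps+\delta|t-t'|(n+1)^{1/4}\sum_{j<n}(j+1)^{-3/4}+\delta^2\sum_{j<n}(j+1)^{-9/5}.
$$
This proves \eqref{osc}.

\smallskip\noindent\textbf{Step 4: Decay of $y$.}
After time $T$, continue $(z,w)$ by the linear closed loop, with velocity $1$ and nonlinearity $s\mapsto ks$. By \cite[Theorem 1]{MBA}, the $\R\times H^1$ norm of a compatible solution of that system is bounded by a constant times its initial value. Hence $|y|\lesssim\delta$ at all times.

Set $e=\sigma(u)-ku$ on $[0,T]$, and $e=N=0$ after $T$. Extend all functions by zero to the left of their domains, and let $G=y-y(\cdot-1)-z$. For $t\geq1$,
$$
G(t)=\int_0^1(w_t+w_x)(t-1+x,x)\,dx=O(\delta^2\jb t^{-5/2}).
$$
For $t<1$, $G$ is $O(\delta)$ and has bounded support. Also, $|e|+|N|\lesssim\delta^2\jb t^{-3}$.

Substituting $ku=\dot z+az-e$ in \eqref{udot} gives, in the sense of distributions on $\R$,
$$
Pz=-ky(\cdot-1)-kG-kN-(\partial-a)e+R_0.
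$$
The term $R_0$ comes from the extension by zero. It is a combination of a bounded function supported in $[-2,0]$, the Dirac mass at $0$ and its derivative, each of size $O(\delta)$. Applying $P^{-1}$, we get
$$
y=\K y(\cdot-1)+R,\qquad|R(t)|\lesssim\delta^2\jb t^{-5/2}+\delta\jb t^{-3}.
$$

Let $K\geq4$ and $4K\leq t\leq T$. The constants below do not depend on $K$. Choose the integer $n$ so that $s=t-n\in[t/K,t/K+1)$. Then $2s\leq t$ and $n\geq t/2$. Iterating $n$ times and using Lemma~\ref{lem-kernel}, we obtain
$$
y(t)=(\K^ny)(s)+\sum_{j<n}(\K^jR)(t-j)=(\K^ny)(s)+O(\delta^2s^{-3/2}+\delta s^{-2}).
$$
Let $Y=\chi_0(\cdot/s)y$, where $\chi_0\in C_c^\infty(1/2,2)$ equals one near $1$. The weight in $\|\cdot\|_*$ gives $|(\K^n(y-Y))(s)|\lesssim\delta s^{-3}$.

Put $h=t^{-1/2}$ and $\Omega=\eps+\delta^2+\delta K^{-1/2}$. By \eqref{interp} and \eqref{osc}, $Y'''$ oscillates by $O(\Omega)$ on intervals of length $2h$. Let $Y_h$ be the convolution of $Y$, at scale $h$, with a function in $C_c^\infty(-1,1)$ of integral one whose moments of orders $1,2,3$ vanish. Taylor's formula gives, on $\R$,
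$$
\|Y-Y_h\|_\infty\lesssim h^3\Omega,\qquad\|(1+\partial^4)Y_h\|_\infty\lesssim h^{-1}\Omega+\delta.
$$
Applying the two bounds of Lemma~\ref{lem-kernel} to these two pieces gives $\|\K^nY\|_\infty\lesssim t^{-3/2}\Omega+\delta t^{-2}$. Altogether,
\begin{equation}\label{decay}
t^{3/2}|y(t)|\lesssim\eps+\delta\big(K^{-1/2}+K^{3/2}\delta+K^2t^{-1/2}\big).
\end{equation}

\smallskip\noindent\textbf{Step 5: Closing the estimate.}
Let $\Lambda=\sup_{[-\tau_0,T]}\jb t^{3/2}|y|$ and $\vartheta\in(0,1/10)$. A third difference quotient of $y$ is an average of $y'''$. Taking the step $\vartheta\jb t^{-1/2}$ and using \eqref{osc}, we find
$$
\delta\leq C(\eps+\delta^2+\vartheta\delta+\vartheta^{-3}\Lambda),
$$
with $C$ independent of $\vartheta$. Fix $\vartheta$ with $C\vartheta\leq1/6$.

Now choose $K$ large, then $T_0\geq4K$ large, and then $\delta_0\leq\vartheta$ small. Using \eqref{decay} for $t\geq T_0$, and Lemma~\ref{lem-local} repeatedly for $t\leq T_0$, we get $\Lambda\leq C(T_0)\eps+\vartheta^4\delta$ for small $\eps$. Hence $\delta\leq C'\eps+\delta/2$ for a constant $C'$, which proves \eqref{claim}.

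Finally, Lemma~\ref{lem-local} gives $\delta(2)\lesssim\eps$. If $\delta(n)\leq C_1\eps$, the same lemma continues the solution to time $n+1$, with $\delta(n+1)\leq CC_1\eps\leq\delta_0$. Then \eqref{claim} restores $\delta(n+1)\leq C_1\eps$. The solution is thus global, and \eqref{interp} gives the stated bounds.\qed

\subsection{Proof of Theorem \ref{thm-sigma}}

For item 1, use the data \eqref{data}, which satisfy $\|w_0\|_\infty\leq2A$ for small $h$. As long as $|w|\leq3A$, we have $u=O(A)$, hence $|z|+|\dot z|\lesssim A^2$. Along characteristics, this gives $|w|\leq2A+C(1+t)A^2$. The bounds therefore persist, while the solution exists, up to $T=c/A$, with $c$ independent of $h$. If $A/h$ is small and $T_*>T$, Lemma~\ref{lem-cubic} gives
$$
A^3h^{-2}\lesssim T^{-3}+TA^4\lesssim A^3.
$$
Fix $h$ so small that this fails, and let $A\to0$.

For item 2, we add small ripples to a linear function. The input crosses one ripple once, and this leaves a compressive wave in $w$.

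\smallskip\noindent\textbf{Step 1: A reference solution.}
Let $M_\nu(x)=e^{\nu x}/(1-e^\nu)$ for $\nu>0$, so that $M_a=M$. The quantity
$$
\jb{M_\nu,M}=\frac1{a+\nu}\Big(1+\frac1{e^a-1}+\frac1{e^\nu-1}\Big)
$$
decreases with $\nu$. Hence $k=a/\jb{M-M_{2a},M}$ is positive. Set $\bar\sigma(s)=ks$. With velocity $1$, the closed loop has the solution $(z,w)=-\frac ka(1,M_{2a})e^{-2at}$, for which $u=e^{-2at}$.

For the quasilinear system, take
$$
z_0=-\eps k/a,\qquad w_0=z_0M_{2a}+c_1\chi_1+c_2\chi_2.
$$
Here $\chi_i$ is smooth, equals $x^i$ near $0$, vanishes near $1$, and is orthogonal to $M$. The boundary condition holds. The compatibility conditions of orders one and two are smooth equations in $(\eps,c_1,c_2)$, whose linearizations at zero are $-c_1=0$ and $2c_2=0$. By the implicit function theorem, they have a solution $c_1,c_2=O(\eps^2)$. The resulting data tend to zero in $C^\infty$ as $\eps\to0$.

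Let $(\bar z,\bar w)$ be the solution with nonlinearity $\bar\sigma$ given by Theorem~\ref{thm-stab}. The functions $(\bar z,\bar w)/\eps$ are bounded in $C^1$. By the Arzel\`a--Ascoli theorem and uniqueness for the linear system, they converge locally uniformly to the solution above. Together with the decay in Theorem~\ref{thm-stab}, this gives
\begin{equation}\label{ubar}
\bar u(t)/\eps\to e^{-2at}\quad\text{uniformly on }[0,\infty).
\end{equation}

\smallskip\noindent\textbf{Step 2: The nonlinearity.}
With $\varphi$ as in \eqref{data}, set
$$
\eps_j=2^{-j^2},\qquad h_j=\exp(-\eps_j^{-1/2}),\qquad p_j=h_j^2/\eps_j,
$$
$$
\beta_j(s)=p_j\,\varphi'\Big(\frac{s-\eps_je^{-a/4}}{\eps_jh_j}\Big),\qquad
\sigma(s)=ks+\sum_{j\geq j_0}\beta_j(s).
$$
For each $\alpha<1$, the norms $\|\beta_j\|_{C^{1,\alpha}(\R)}\lesssim h_j^{1-\alpha}\eps_j^{-3}$ are summable. For large $j_0$, we have $k/2\leq\sigma'\leq2k$ and $\sigma(0)=0$. So $\sigma$ has the required properties.

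Let $(z,w)$ be the solution with nonlinearity $\sigma$ and the datum of Step 1, for $\eps=\eps_j$ and $j$ large. This datum is still compatible, since $\sigma=\bar\sigma$ near $u(0)$. From now on, we drop the index $j$.

By Lemma~\ref{lem-local}, $(z,w)$ is $O(\eps)$ in $C^1$ on $[0,1/4]$. Since $\sigma'(0)=k$, the compactness argument of Step 1 applies on this interval. With \eqref{udot}, it gives
$$
u/\eps\to e^{-2at}\ \text{in }C^1[0,1/4],\qquad\ddot u=O(\eps).
$$
On $[0,1/4]$, therefore, $u$ does not meet the ripples of smaller index. Those of larger index sum to $O(h^{10})$. The function $\beta(u(t))$ is supported in an interval $\mathcal I$ of length $O(h)$ near $t=1/8$. It is at most $-cp$ on a subinterval of length at least $ch$.

\smallskip\noindent\textbf{Step 3: The wave left by the ripple.}
For $t\leq1/4$, we have $w(t,1)=\bar w(t,1)$. Hence $y-\bar y=Z$, with $Z=0$ at negative times. Given $(t,x)$, define $s$ and $\bar s$ by
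$$
s+x\tau(y(s))=t=\bar s+x\tau(\bar y(\bar s)).
$$
Then $|s-\bar s|\lesssim|Z(s)|$, and $x\mapsto s$ is uniformly bi-Lipschitz. Moreover, $w_t=y'(s)/(1+x\tau'(y(s))y'(s))$, the same formula holds for $\bar w_t$, and $\bar y''$ is bounded. It follows that
\begin{equation}\label{transfer}
|V(t,x)|\lesssim|Z(s)|,\qquad V_t(t,x)=(1+O(\eps))\dot Z(s)+O(|Z(s)|).
\end{equation}
The first bound controls $U$, so the equation for $Z$ reads
$$
\dot Z=\beta(u)+O\big(|Z|+\|Z\|_{L^2(0,t)}+h^{10}\big).
$$
Let $\Phi(t)=\varphi\big((u(t)-\eps e^{-a/4})/(\eps h)\big)$. Integration by parts gives
$$
\Theta(t):=\int_0^t\beta(u)=\eps hp\Big(\frac{\Phi(t)}{\dot u(t)}+\int_0^t\frac{\Phi\,\ddot u}{\dot u^2}\Big)
=O\big(ph\,\mathbf 1_{\mathcal I}(t)+ph^2\big).
$$
Since $|Z-\Theta|\lesssim\|Z\|_{L^2(0,t)}+h^{10}$, Gronwall's lemma yields
$$
\|Z\|_{L^2(0,1/4)}+|Z(1/4)|\lesssim ph^{3/2},\qquad|Z|\lesssim ph,\qquad\dot Z=\beta(u)+O(ph).
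$$
By \eqref{transfer}, at time $1/4$ we have
$$
|Z|+\|V\|_{L^2}\leq E:=Cph^{3/2},\qquad
\int_0^1(V_t)_-^3\,dx\geq cp^3h\asymp E^2/\eps.
$$

\smallskip\noindent\textbf{Step 4: Breaking.}
We apply Proposition~\ref{prop-break} from time $1/4$. Theorem~\ref{thm-stab} gives the first bound in \eqref{background} with $B=O(\eps)$, and $B\log(1/E)=O(\eps^{1/2})$ is small. By \eqref{ubar}, $|\bar u(t)|\leq\eps(e^{-a/2}+o(1))$ for $t\geq1/4$. Since $\sqrt E=o(\eps)$, only ripples of larger index come within distance $\sqrt E$ of this range. Their sum is $O(h^{10})$, which is less than $E^2$. Finally, $\int_0^1(V_t)_-^3>C_0E^2$ for small $\eps$. Thus $(z,w)$ breaks for all large $j$.\qed

\section{An Example}

Take $a=\gamma=1$ and $\sigma=\arctan$, as in the simulations of \cite{MBA}. Take $\mu=1$, and replace the velocity $1$ by $\lambda(w)=e^{-w}$. Consider the data \eqref{data} with $A=Lh^3$. Their $W^{3,\infty}$ norm is $O(L)$, and $J(w_0)/E^2\geq cL$.

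Theorems~\ref{thm-break} and~\ref{thm-stab} give constants $0<L_-<L_+$ such that the following holds for fixed $L>0$ and all small $h$. If $L<L_-$, the solution is global and is $O(t^{-3/2})$. If $L>L_+$, it breaks. In both cases, the data tend to zero in $H^3$ as $h\to0$, and the constant-velocity loop would drive them to the origin.

\section{Conclusion}

For a velocity with $\lambda'(0)\neq0$ and an input nonlinearity that is $C^{1,1}$ near zero with positive slope at zero, the forwarding design of \cite{MBA} is locally valid for compatible data in $C^{2,1}$, and in no space $C^{2,\alpha}$ with $\alpha<1$. For general cone-bounded nonlinearities, it can fail for data that are arbitrarily small in $C^\infty$. Any controller that keeps solutions small and classical below this threshold must use an effort that is not bounded by a multiple of the $L^2$ energy of the datum.

We have not settled the Sobolev endpoint $H^{7/2}$ or the case $\lambda'(0)=0$. Our results concern classical solutions only, and it remains open whether entropy solutions converge to the origin after breaking.

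\end{document}
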